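# Sample Sizes for Kernel Density Estimation: The Price of a Probability Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trosset (1991) studied the optimal shape of a kernel at a fixed sample size when the kernel must be a probability density. This paper determines what that requirement costs in $d$ dimensions. Let $N_d(\epsilon)$ be the smallest sample size at which some nonrandom probability kernel estimates some square-integrable density on $\mathbb R^d$ with relative mean integrated squared error at most $\epsilon$. We prove that $N_d(\epsilon)$ lies within constant factors of
$$\epsilon^{-1}(d/8\beta)^{d/2}\exp\{\alpha(2d)^{1/3}\},\qquad \beta=-\log(1-\sqrt\epsilon),$$
where $-\alpha$ is the first zero of the Airy function. The constants are uniform in $d\ge1$ and in $\epsilon$ bounded away from one. For the normal density and fixed $\epsilon$, the required sample size is found up to a factor $1+o(1)$ as $d\to\infty$. It grows superexponentially, although exponentially many observations suffice for a signed kernel. In total variation we allow the kernel to depend arbitrarily on the data. For log-concave densities, as the dimension and the sample size tend to infinity, we obtain the sharp lower bound on the error. The transition occurs at $d^{d/4}e^{O(d)}$ observations.

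**Keywords:** Density estimation, kernel shape, curse of dimensionality, Nash inequality.

## 1 Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$, and consider the estimate
$$\hat f_n(x):=\frac1n\sum_{i=1}^nK(x-X_i).\tag{1.1}$$
There is no separate bandwidth, because the whole function $K$ may depend on $n$, $d$ and $f$. Watson and Leadbetter (1963) found the $K\in L^2$ that minimizes the mean integrated squared error. Their kernel may take negative values. Trosset (1991) therefore required that $K$ be a probability density; we call such a $K$ a *probability kernel*. Working on the line with a Sobolev norm, he studied the optimality conditions and the support of the solution. He also observed that little can be said about the constrained problem once the Fourier method is lost. In particular, the size of its minimum was left undetermined.

That minimum matters most when $d$ is large. We retain the $L^2$ norm of Watson and Leadbetter and, like Epanechnikov (1969), use the relative error
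$$J_n(K,f):=\frac{E\|\hat f_n-f\|^2}{\|f\|^2}=\frac{\|f-K*f\|^2}{\|f\|^2}+\frac{\|K\|^2-\|K*f\|^2}{n\|f\|^2}.\tag{1.2}$$
This criterion is affine invariant, and the zero estimate has error one. Let $N(f,\epsilon)$ be the least $n$ for which some probability kernel has $J_n(K,f)\le\epsilon$, and put
$$N_d(\epsilon):=\min\{N(f,\epsilon): f\in L^2(\mathbb R^d)\text{ is a density}\}.$$
Thus both the kernel and the density are chosen as favorably as possible.

Sample sizes for multivariate kernel estimates have been studied for a long time. Epanechnikov (1969), Silverman (1986, Table 4.2), and Scott and Wand (1991) computed them for particular kernels and densities under several criteria. Their calculations show very rapid growth, but do not exclude a better kernel or an easier density. Devroye and Penrod (1984) gave lower bounds valid for all univariate densities, and Holmström and Klemelä (1992) gave multivariate bounds. In both papers the dimension is fixed and $n\to\infty$. McDonald (2017) and De, Long and Servedio (2018) track the dimension, but their lower bounds concern the hardest member of a class. Biroli and Mézard (2024) analyze the fluctuations of kernel estimates when $n$ is exponential in $d$. We know of no earlier determination of the sample size for the easiest density and the best probability kernel.

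The main result, Theorem 3.1, is that
$$N_d(\epsilon)\asymp\frac1\epsilon\Big(\frac d{8\beta}\Big)^{d/2}e^{\alpha(2d)^{1/3}},\qquad \beta:=-\log(1-\sqrt\epsilon),\quad \alpha=2.3381\ldots,$$
uniformly in $d\ge1$ and $0<\epsilon\le\epsilon_0<1$. Here $\asymp$ means that the ratio of the two sides lies between positive constants. Even a one percent improvement on the zero estimate therefore requires superexponentially many observations, whatever the density. Section 2 shows that the constraint is responsible. Section 4 treats the normal density, for which the spherical Epanechnikov kernel attains the smallest sample size up to a factor $1+o(1)$ as $d\to\infty$.

These results concern nonrandom kernels, and a norm that in high dimensions may be dominated by a region of small probability. Section 5 therefore considers total variation and lets the kernel be chosen after the data are seen. It gives a lower bound in terms of the variance of $\log f(X)$, a sharp bound for log-concave densities, and, for the same densities, a bound that permits a different symmetric kernel at each observation.

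Throughout, $B_r$ is the closed ball of radius $r$ about the origin and $|A|$ is the volume of $A$. We will use the elementary estimate $|B_r|\le(2\pi er^2/d)^{d/2}$.

## 2 The Unconstrained Problem

Let $\phi_f$ be the characteristic function of $f$. The solution of Watson and Leadbetter gives
$$\min_{K\in L^2}E\|\hat f_n-f\|^2=(2\pi)^{-d}\int\frac{|\phi_f|^2(1-|\phi_f|^2)}{1+(n-1)|\phi_f|^2}\,dt.$$
For the standard normal density, the smallest relative error is thus
$$E\,\frac{1-e^{-Q}}{1+(n-1)e^{-Q}},\qquad 2Q\sim\chi^2_d.$$
By the central limit theorem, this falls to a fixed level $\epsilon\in(0,1)$ when
$$n=\exp\{d/2+O(\sqrt d)\}.\tag{2.1}$$

Exponential sample sizes suffice much more generally. Suppose that $\nabla f\in L^2$, and let $K$ have as its Fourier transform the indicator of $B_\tau$, where $\tau^2=2\|\nabla f\|^2/(\epsilon\|f\|^2)$. By Markov's inequality the first term of (1.2) is at most $\epsilon/2$, while $\|K\|^2\le(e\tau^2/2\pi d)^{d/2}$. If $f$ is the product of $d$ copies of a fixed density with square-integrable derivative, then $\tau^2/d$ and $\|f\|^{2/d}$ do not depend on $d$. Hence $C^d$ observations suffice, where $C$ depends on $\epsilon$ and the marginal density.

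## 3 The Constrained Problem

Let $\omega$ be uniform on the unit sphere of $\mathbb R^d$, let $T$ be its first coordinate, and put $\Lambda_d(z):=E\cos(zT)$. This is a constant multiple of $z^{1-d/2}$ times the Bessel function of order $d/2-1$. Denote its positive zeros by $j_d=j_{d,1}<j_{d,2}<\cdots$. We need the following standard facts (Olver et al., 2010, Chapter 10):
$$\Lambda_d''+\frac{d-1}z\Lambda_d'+\Lambda_d=0,\qquad \Lambda_d'(z)=-\frac zd\Lambda_{d+2}(z),\tag{3.1}$$
$$\Lambda_d(z)=\prod_k\Big(1-\frac{z^2}{j_{d,k}^2}\Big),\qquad\sum_kj_{d,k}^{-2}=\frac1{2d},\tag{3.2}$$
and $j_d=d/2+\alpha(d/4)^{1/3}+O(1)$. The last formula implies, with absolute constants,
$$j_d\asymp d,\qquad j_d^{\,d}\asymp j_{d+2}^{\,d}\asymp(d/2)^de^{\alpha(2d)^{1/3}}.\tag{3.3}$$

The uniform density on $B_r$ has characteristic function $\Lambda_{d+2}(r|t|)$. Define the spherical mean $M_su(x):=Eu(x+s\omega)$. The function $\psi(x)=\Lambda_d(\tau|x|)$ is an average of plane waves of frequency $\tau$, so $M_s\psi=\Lambda_d(\tau s)\psi$.

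We write $u^*$ for the symmetric decreasing rearrangement of $u$. The Riesz inequality (Lieb and Loss, 2001, Theorem 3.7) states that
$$\langle u,v*w\rangle\le\langle u^*,v^**w^*\rangle\tag{3.4}$$
for nonnegative functions whose positive superlevel sets have finite volume.

The first lemma is used in both halves of the main theorem.

**Lemma 3.1** *Let $F_d(q):=\Lambda_d(\sqrt q)$. If $0\le q_0\le j_d^2$, then $F_d'(q_0)\le0$ and*
$$F_d(q)\ge F_d(q_0)+F_d'(q_0)(q-q_0)\qquad\forall\ q\ge0.$$

**Proof.** A product of nonnegative, nonincreasing, convex functions has the same three properties. By (3.2), $F_d$ has them on $[0,j_d^2]$. By (3.1), $\Lambda_d^2+\Lambda_d'^2$ is nonincreasing, so $|\Lambda_d'(z)|\le|\Lambda_d'(j_d)|$ for $z\ge j_d$. Since $F_d'(z^2)=\Lambda_d'(z)/2z$, it follows that $F_d'(q)\ge F_d'(j_d^2)\ge F_d'(q_0)$ for $q\ge j_d^2$. □

Next we bound spherical means on a ball. A step of length $s$ can leave the ball by a distance $s$, but enlarging the ball by that much would lose a factor exponential in $\sqrt d$ in the final answer. Lemma 3.1 lets us use the mean overshoot instead.

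**Lemma 3.2** *Let $u\in L^2$ be nonnegative and vanish outside $B_R$. For $s>0$,*
$$\langle u,M_su\rangle\le e^{-b(s)}\|u\|^2,\qquad b(s):=\frac{j_d^2}{2d}\cdot\frac{s^2}{R^2+s^2+3Rs/\sqrt d}.$$

**Proof.** First,
$$E[T-t\mid T>t]\le\frac3{2\sqrt d}\qquad(0\le t<1).\tag{3.5}$$
For $d\le2$ the right side exceeds one. For $d\ge3$, $T$ has a log-concave density, proportional to $(1-t^2)^{(d-3)/2}$. Its mean residual life is therefore nonincreasing, and the left side is at most $E|T|\le d^{-1/2}$.

Put $L^2:=R^2+s^2+3Rs/\sqrt d$. Fix $x\in B_R$ and let $Y=x+s\omega$. We claim that
$$E\big[(L^2-|Y|^2)\,1\{|Y|>R\}\big]\ge0.\tag{3.6}$$
This is clear if $x=0$ or if the event has probability zero. Otherwise, after a rotation, $|Y|^2=|x|^2+s^2+2s|x|T$, and the event is $\{T>t\}$ with $t=(R^2-|x|^2-s^2)/(2s|x|)$. If $t\ge0$, then (3.5) gives
$$E[|Y|^2\mid T>t]=R^2+2s|x|\,E[T-t\mid T>t]\le L^2.$$
If $t<0$, then $E[T\mid T>t]\le E[T\mid T>0]$, and (3.5) again bounds the conditional mean of $|Y|^2$ by $L^2$. This proves (3.6).

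Let $\psi(y):=\Lambda_d(j_d|y|/L)$, which is positive on $B_R$. Lemma 3.1 with $q_0=j_d^2$ shows that $\psi(y)\ge\kappa(L^2-|y|^2)$ for all $y$, with $\kappa\ge0$. Hence (3.6) gives
$$M_s(\psi1_{B_R})\le M_s\psi=\Lambda_d(j_ds/L)\,\psi\qquad\text{on }B_R.$$
For $x,y\in B_R$ we have
$$2u(x)u(y)\le u(x)^2\frac{\psi(y)}{\psi(x)}+u(y)^2\frac{\psi(x)}{\psi(y)}.$$
By the symmetry of $M_s$, therefore,
$$\langle u,M_su\rangle\le\int_{B_R}u^2\,\frac{M_s(\psi1_{B_R})}{\psi}\le\Lambda_d(j_ds/L)\|u\|^2.$$
Finally, $s<L$, and (3.2) gives $\Lambda_d(z)\le e^{-z^2/2d}$ for $0\le z\le j_d$. □

We deduce an inequality of Nash type in which convolution takes the place of the gradient. The truncation in its proof is the usual passage from a Faber–Krahn inequality to a Nash inequality; see Grigor'yan (1994).

**Lemma 3.3** *Fix $0<\delta_0<1$. For probability densities $f,K\in L^2(\mathbb R^d)$, put*
$$\rho:=\frac{\|K\|^2}{\|f\|^2},\qquad\delta:=\frac{\langle f,f-K*f\rangle}{\|f\|^2},\qquad\ell(\delta):=-\log(1-\delta).$$
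*There is $c>0$, depending only on $\delta_0$, such that $\delta\le\delta_0$ implies*
$$(d+2)\rho\ge c\Big(\frac{j_d^2}{2d\,\ell(\delta)}\Big)^{d/2}.$$

**Proof.** Write
$$D(u):=\langle u,u-K*u\rangle=\frac12\int K(z)\|u-u(\cdot-z)\|^2dz.$$
In particular, $\delta>0$. Let $t:=\|f\|^2/(d+2)$ and $u:=(f-t)_+$. Then $D(u)\le D(f)$ and $|\{u>0\}|\le1/t$. Since $u^2\ge f^2-2tf$, we also have $\|u\|^2\ge d\|f\|^2/(d+2)$.

Define $R$ and $r$ by $|B_R|=1/t$ and $|B_r|=1/\|K\|^2$. Then $\xi:=R/r$ satisfies $\xi^d=(d+2)\rho$. Let $Z$ have density $K^*$. By (3.4) and Lemma 3.2,
$$D(u)\ge\|u\|^2\,E\big[1-e^{-b(|Z|)}\big].$$
The function $b$ is increasing, and $b(s)\ge(s/r)^2b(r)$ for $s\le r$. Concavity of $1-e^{-x}$ then gives
$$1-e^{-b(s)}\ge\min(1,s^2/r^2)\,(1-e^{-b(r)}).$$
By the Cauchy–Schwarz inequality, $P(|Z|\le s)\le(s/r)^{d/2}$. Hence
$$E\min(1,|Z|^2/r^2)\ge\int_0^1(1-v^{d/4})\,dv=\frac d{d+4}.$$
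Since $(d+2)(d+4)/d^2\le1+14/d$, these estimates combine to give
$$1-\exp\Big\{-\frac{j_d^2}{2d(\xi^2+1+3\xi/\sqrt d)}\Big\}\le\Big(1+\frac{14}d\Big)\delta.\tag{3.7}$$

Put $\zeta^2:=j_d^2/(2d\,\ell(\delta))$; we must show that $\xi^d\ge c\zeta^d$. Constants below depend only on $\delta_0$. By (3.3), $\zeta^2\asymp d/\delta$.

Suppose first that $\delta/d\le c_0$, where $c_0$ is small. Then the right side of (3.7) is at most $(1+\delta_0)/2$, and so
$$\ell\big((1+14/d)\delta\big)\le\ell(\delta)+C_1\delta/d\le(1+C_1/d)\,\ell(\delta)$$
with $C_1=28/(1-\delta_0)$. Thus $\xi^2+1+3\xi/\sqrt d\ge\zeta^2/(1+C_1/d)$. Either $\xi\ge\zeta$, and we are finished, or
$$\frac{\xi^2}{\zeta^2}\ge\frac{1-w}{1+C_1/d},\qquad w:=\Big(1+\frac{C_1}d\Big)\Big(\frac1{\zeta^2}+\frac3{\zeta\sqrt d}\Big)\le\frac{C_2\sqrt\delta}d.$$
For small enough $c_0$ we have $w\le1/2$, and then $(\xi/\zeta)^d\ge e^{-dw-C_1/2}\ge e^{-C_2-C_1/2}$.

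If instead $\delta/d>c_0$, then $d$ and $\zeta$ are bounded, and it suffices to bound $\rho$ below. Young's inequality gives $(1-\delta)\|f\|^2=\langle f,K*f\rangle\le\|f\|\|K\|$, so $\rho\ge(1-\delta_0)^2$. □

We can now determine the smallest sample size. The density used for the upper bound is the extremal function that Carlen and Loss (1993) found for Nash's inequality.

**Theorem 3.1** *Fix $0<\epsilon_0<1$. There are positive constants $c$ and $C$, depending only on $\epsilon_0$, such that for all $d\ge1$ and $0<\epsilon\le\epsilon_0$,*
$$\frac c\epsilon\Big(\frac d{8\beta}\Big)^{d/2}e^{\alpha(2d)^{1/3}}\le N_d(\epsilon)\le\frac C\epsilon\Big(\frac d{8\beta}\Big)^{d/2}e^{\alpha(2d)^{1/3}},$$
*where $\beta=-\log(1-\sqrt\epsilon)$. The upper bound is achieved with a kernel that is uniform on a ball.*

**Proof.** Let $H:=(j_d^2/2d\beta)^{d/2}$. By (3.3), the assertion is that $N_d(\epsilon)\asymp H/\epsilon$.

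For the lower bound, suppose that $J_n(K,f)\le\epsilon$. Both terms of (1.2) are nonnegative. The first is at least $\delta^2$ by the Cauchy–Schwarz inequality, and the second is at least $(\rho-1)/n$. Hence $v:=\delta^2/\epsilon\le1$ and
$$\rho-1\le n\epsilon(1-v).$$
Convexity gives $\ell(\delta)\le\sqrt v\,\beta$. Lemma 3.3, with $\delta_0=\sqrt{\epsilon_0}$, therefore yields
$$\rho\ge\frac{c_1H}{d+2}\,v^{-d/4}.$$
If $c_1H\ge2(d+2)$, then $\rho-1\ge\rho/2$. Since $(1-v)v^{d/4}\le4/(d+4)$ on $[0,1]$, we obtain $n\epsilon\ge c_1H/8$.

If $c_1H<2(d+2)$, then $d$ is bounded, because $H\ge(c_2d)^{d/2}$. It follows that $H$ is bounded and that $\beta$, hence also $\epsilon$, is bounded away from zero. In this case $H/\epsilon$ is bounded and $n\ge1$ suffices.

For the upper bound, let $\tau:=j_{d+2}$, $\psi(x):=\Lambda_d(\tau|x|)$ and $\gamma:=-\Lambda_d(\tau)$. By (3.1), $\psi+\gamma$ is positive inside $B_1$ and vanishes on the boundary together with its gradient. As $\Delta\psi=-\tau^2\psi$, we have $\int_{B_1}\psi=0$. Hence $\gamma>0$, and
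$$f:=\frac{(\psi+\gamma)1_{B_1}}{\gamma|B_1|}$$
is a probability density, with $\Delta f=-\tau^2\psi1_{B_1}/(\gamma|B_1|)$. Equation (3.1) also gives
$$\frac{\mathrm d}{\mathrm dz}\Big[z^d(\Lambda_d^2+\Lambda_d'^2)+(d-2)z^{d-1}\Lambda_d\Lambda_d'\Big]=2z^{d-1}\Lambda_d^2.$$
Integrating over $[0,\tau]$, we find $\int_{B_1}\psi^2=d\gamma^2|B_1|/2$. Consequently
$$\|f\|^2=\frac{d+2}{2|B_1|},\qquad\|\Delta f\|\le\tau^2\|f\|.$$

Let $K$ be uniform on $B_r$, where $r^{-2}:=1+\tau^2/(2d\beta)$. Apply Lemma 3.1 to $F_{d+2}$ at $q_0=r^2\tau^2$. It provides $a_0,a_1\ge0$ such that $0\le1-F_{d+2}(q)\le a_0+a_1q$ for all $q\ge0$, with equality on the right at $q_0$. By Parseval's formula,
$$\|f-K*f\|\le a_0\|f\|+a_1r^2\|\Delta f\|\le\big(1-F_{d+2}(q_0)\big)\|f\|.$$
From (3.2) and $\log(1-x)\ge-x/(1-x)$,
$$-\log F_{d+2}(q_0)\le\frac{r^2\tau^2}{2(d+2)(1-r^2)}=\frac{d\beta}{d+2}.$$
Since $\beta\ge\sqrt\epsilon$, the first term of (1.2) falls short of $\epsilon$ by at least
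$$\sqrt\epsilon\,\big(e^{-d\beta/(d+2)}-e^{-\beta}\big)\ge\frac{2\epsilon(1-\sqrt\epsilon)}{d+2}.$$
The second term is at most $2r^{-d}/(n(d+2))$. Therefore
$$N_d(\epsilon)\le\bigg\lceil\frac1{\epsilon(1-\sqrt\epsilon)}\Big(1+\frac{j_{d+2}^2}{2d\beta}\Big)^{d/2}\bigg\rceil.$$
By (3.3), and because $2d\beta/j_{d+2}^2=O(1/d)$, this is at most $CH/\epsilon$. □

## 4 Optimal Kernels for Normal Densities

The normal density is the traditional benchmark for sample sizes. For it, the leading constant can be found as well.

**Theorem 4.1** *Let $f$ be a nondegenerate normal density on $\mathbb R^d$. Fix $\epsilon\in(0,1)$ and put $\theta:=1-\sqrt\epsilon=e^{-\beta}$. As $d\to\infty$,*
$$N(f,\epsilon)\sim\frac d{2\sqrt\epsilon\,\theta\beta}\exp\Big\{\frac{\theta\beta}{2\sqrt\epsilon}-1\Big\}\frac{\Gamma(d/2+1)}{\beta^{d/2}}.$$
*For the standard normal density, this sample size is attained asymptotically by kernels proportional to $(r^2-|x|^2)_+$, with suitable $r=r_d$.*

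**Proof.** By affine invariance, take $f$ to be standard normal. Since $J_n(K,f)$ is convex in $K$ and unchanged by rotations of $K$, we need only consider radial kernels. Put
$$m:=d/2,\qquad A:=\Gamma(m+1)\beta^{-m},\qquad s_0:=-\theta\beta/(2\sqrt\epsilon).$$
Let $Z,Z'$ be independent with density $K$, and let $Y:=|Z|^2/4$ and $Y':=|Z'|^2/4$. The first term of (1.2) is
$$Q:=1-2Ee^{-Y}+Ee^{-|Z-Z'|^2/4}.$$
Given $Y$ and $Y'$, the conditional mean of $e^{Z\cdot Z'/2}$ is the mean of $\cosh(2\sqrt{YY'}\,T)$ over $T$. Since $ET^2=1/d$ and $ET^4\le3/d^2$,
$$Q\ge(1-Ee^{-Y})^2+m^{-1}(EYe^{-Y})^2,\tag{4.1}$$
with equality up to $O(m^{-2})$ if $Y$ is bounded uniformly in $d$. We also note that
$$\|f\|^2\,\big|\{z:|z|^2/4\le y\}\big|=y^m/\Gamma(m+1).\tag{4.2}$$

For the upper bound, take $K\propto(y_0-|z|^2/4)_+$, where $y_0=\beta(1+(s+2)/m)$ and $s=s_0-1$. Then $Y/y_0$ has the Beta$(m,2)$ distribution, so $EY=\beta(1+s/m)+O(m^{-2})$ and $\operatorname{Var}Y=O(m^{-2})$. From (4.1) and (4.2),
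$$\epsilon-Q\sim\frac{2\sqrt\epsilon\,\theta\beta}m,\qquad\rho=\frac{2(m+1)}{m+2}\,\frac{\Gamma(m+1)}{y_0^m}\sim2e^{-s_0-1}A.$$
The sample size $\lceil\rho/(\epsilon-Q)\rceil$ suffices, and it has the stated asymptotic form.

For the lower bound, let a radial $K$ achieve error at most $\epsilon$ with $n=N(f,\epsilon)$. We now know that $n=O(mA)$, and (1.2) gives
$$\rho-1\le n(\epsilon-Q).\tag{4.3}$$
Define $y_1$ and $s$ by $Ee^{-Y}=e^{-y_1}$ and $y_1=\beta(1+s/m)$. By (4.1), $0<y_1\le\beta$, so $s\le0$. Put $y_0:=y_1(1+2/m)$. The Cauchy–Schwarz inequality and (4.2) give
$$\Big(\frac{2y_1}m\Big)^2\le\big[E(e^{y_0-Y}-1)_+\big]^2\le\frac{\rho\,y_0^m}{\Gamma(m+1)}\int_0^1(e^{y_0(1-x)}-1)^2\,mx^{m-1}dx.$$
The integral is $(2+o(1))y_0^2/m^2$, uniformly for bounded $y_0>0$. Since $y_0^m\le\beta^me^{s+2}$,
$$\rho\ge(2-o(1))\,e^{-s-2}A.\tag{4.4}$$
On the other hand, (4.1) implies $\epsilon-Q\le2\beta|s|/m$. With (4.3) and (4.4), this gives $e^{|s|}=O(1+|s|)$. Hence $s$ is bounded, $\rho=O(A)$, and $Ee^{-Y}\to\theta$.

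For fixed $y<\beta$, the Cauchy–Schwarz inequality and (4.2) now give $P(Y\le y)=O((y/\beta)^{m/2})\to0$. Because $Ee^{-Y}\to e^{-\beta}$, it follows that $Y\to\beta$ in probability. Thus $EYe^{-Y}\to\theta\beta$, and (4.1) becomes
$$\epsilon-Q\le\frac{2\sqrt\epsilon\,\theta\beta}m\,x,\qquad x=s_0-s+o(1).$$
By (4.3) and (4.4), $x>0$ for large $d$, and
$$n\ge(1-o(1))\,\frac{mA\,e^{-s_0-2}}{\sqrt\epsilon\,\theta\beta}\cdot\frac{e^x}x.$$
The inequality $e^x/x\ge e$ completes the proof. □

Comparison with (2.1) shows that the constraint replaces an exponential sample size by a factorial one.

The choice among probability kernels also matters. For the kernel $N(0,h^2I)$ we have $\rho=h^{-d}$, and (4.1) forces $(1+h^2/2)^{-m}\ge\theta$. By (4.3), this kernel needs at least a constant times $(m/2\beta)^m$ observations. That exceeds the optimum by a factor of order at least $d^{-3/2}(e/2)^{d/2}$.

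## 5 Kernels Chosen from the Data

Let $\operatorname{TV}(f,g):=\frac12\int|f-g|$, and define
$$V_n(f):=E\inf_K\operatorname{TV}(\hat f_n,f),$$
where the infimum is over all probability kernels. It is taken inside the expectation, so a lower bound on $V_n(f)$ applies to every method of selecting the bandwidth and the shape, even one that knows $f$. Note that $V_1(f)=0$, so some condition excluding very small $n$ is unavoidable.

Let $X^*$ have density $f^*$, and let $U$ be independent of $X^*$ and uniform on $B_1$. The use of rearrangement in the next lemma resembles that of Szarek and Voiculescu (1996) for restricted Minkowski sums.

**Lemma 5.1** *For every density $f$, every $n\ge2$ and all $R,r>0$,*
$$V_n(f)\ge P(|X^*|\le R)-P(|X^*+rU|\le R)-P(|X^*|\le n^{1/d}r)-e_n,$$
*where $e_n:=2/n+\sqrt{(\log n)/n}$.*

**Proof.** Choose a set $A$ of volume $|B_R|$ on which $f$ is largest, so that $\int_Af=P(|X^*|\le R)$. Let
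$$p(z):=P(X_1+z\in A),\qquad q:=P(|X^*+rU|\le R),\qquad G:=\{p>q\}.$$
By (3.4), the average of $p$ over any set of volume $|B_r|$ is at most $q$. Hence $|G|\le|B_r|$.

Put $\eta:=e_n-1/n$, and define
$$p_n(z):=\frac1n\sum_i1_A(X_i+z),\qquad G_n:=\{p_n>q+\eta\},\qquad S:=A\setminus\bigcup_i(X_i+G_n).$$
For every probability kernel,
$$\int_S\hat f_n=\int\frac1n\sum_i1_S(X_i+z)\,K(z)\,dz\le q+\eta.$$
Indeed, the inner average vanishes if $z\in G_n$, and otherwise it is at most $p_n(z)\le q+\eta$.

It remains to bound $E\int_Sf=P(Y\in S)$, where $Y$ is a further observation. The set $\bigcup_i(X_i+G)$ has volume at most $n|B_r|$, so it contains $Y$ with probability at most $P(|X^*|\le n^{1/d}r)$. Next condition on $Y$ and $X_i$, and suppose that $z=Y-X_i\notin G$. Then $np_n(z)$ is at most one plus a binomial variable with $n-1$ trials and success probability at most $q$. Hoeffding's inequality gives
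$$P(Y-X_i\in G_n\setminus G)\le\exp\{-2(n\eta-1)^2/(n-1)\}\le n^{-2}.$$
Summing over $i$, we obtain
$$P(Y\in S)\ge P(|X^*|\le R)-P(|X^*|\le n^{1/d}r)-1/n.$$
The lemma follows because $\operatorname{TV}(\hat f_n,f)\ge\int_Sf-\int_S\hat f_n$. □

Our first consequence requires neither smoothness nor convexity.

**Theorem 5.1** *There is an absolute constant $C$ with the following property. Let $f$ be a density on $\mathbb R^d$ with $v:=\operatorname{Var}\log f(X_1)<\infty$, and let $M\ge1$. If*
$$2\le n\le\Big(\frac d{64M(1+\sqrt v)}\Big)^{d/2},$$
*then $V_n(f)\ge1-C/M-e_n$.*

**Proof.** The variable $W:=-\log f^*(X^*)$ has the same distribution as $-\log f(X_1)$. Let $h:=EW$ and $L:=M(1+\sqrt v)$, and define $R_\pm$ by $|B_{R_\pm}|=e^{h\pm L}$. Since $f^*(x)|B_{|x|}|\le1$, Chebyshev's inequality gives
$$P(|X^*|>R_+)\le P(W>h+L)\le M^{-2}.$$
The part of $B_{R_-}$ on which $f^*\le e^{-h+L/2}$ has mass at most $e^{-L/2}$. Hence
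$$P(|X^*|\le R_-)\le4M^{-2}+e^{-M/2}.$$

Apply Lemma 5.1 with $R=R_+$ and $r=\sigma R_-$, where $\sigma:=n^{-1/d}$. By hypothesis $64L/d\le\sigma^2\le1$, so
$$(R_+/R_-)^2=e^{4L/d}\le1+\sigma^2/8.$$
The probability $P(|x+rU|\le R_+)$ is radial in $x$ and nonincreasing in $|x|$. At $x=(R_-,0,\dots,0)$, the event implies $2\sigma U_1+\sigma^2|U|^2\le\sigma^2/8$. This requires $|U|<1/2$ or $U_1\le-\sigma/16$. Therefore
$$P(|X^*+rU|\le R_+)\le P(|X^*|\le R_-)+2^{-d}+\frac{256}{d\sigma^2}.$$
Since $d\ge d\sigma^2\ge64M$, each term is $O(1/M)$. □

For a uniform distribution on any set, $v=0$ and the bound extends to $(cd)^{d/2}$ observations. For a product of copies of one density with finite $v$, the variance is proportional to $d$ and the bound extends to $(cd)^{d/4}$.

For log-concave densities we can identify the exact constant. The required comparison is a radial analogue of the one-dimensional case of Caffarelli's (2000) contraction theorem. The Gamma distribution plays a similar extremal role in Fradelizi, Madiman and Wang (2016).

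**Lemma 5.2** *Let $f$ be log-concave and let $G$ have the Gamma$(d,1)$ distribution. Then $\log|X^*|$ is distributed as $\Psi(\log G)$ for some increasing $1$-Lipschitz function $\Psi$.*

**Proof.** By the Brunn–Minkowski inequality, $|\{f\ge e^{-t}\}|^{1/d}$ is concave in $t$ where the set is nonempty. Hence $f^*(x)=e^{-g(|x|)}$, with $g$ convex, nondecreasing and possibly infinite. The density $p$ of $\log|X^*|$ and the density $\gamma$ of $\log G$ satisfy
$$p(w)\propto e^{dw-g(e^w)},\qquad\gamma(w)\propto e^{dw-e^w}.$$
Let $I(u)$ be the value of $\gamma$ at its $u$th quantile. Since $\gamma$ is log-concave, $I$ is concave. Thus $I(u)/u$ is nonincreasing and $I(u)/(1-u)$ is nondecreasing. Also $I(u)\le u\,d$, because $\gamma'/\gamma\le d$.

Fix $w$ in the interior of the support of $p$, and let $u:=\int_{-\infty}^wp$. It suffices to show that $p(w)\ge I(u)$, since the increasing map from $\gamma$ to $p$ has derivative $I(u)/p(w)$ at the preimage of $w$.

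Let $\lambda$ be the right derivative of $g$ at $e^w$. If $\lambda=0$, then $p(w)=u\,d\ge I(u)$. If $\lambda>0$, convexity shows that $p(t)/\gamma(t+\log\lambda)$ is largest at $t=w$. Put $u':=\int_{-\infty}^{w+\log\lambda}\gamma$. Integration on either side of $w$ gives
$$p(w)\ge u\,\frac{I(u')}{u'},\qquad p(w)\ge(1-u)\frac{I(u')}{1-u'}.$$
The first bound is at least $I(u)$ if $u\ge u'$, and the second is at least $I(u)$ if $u\le u'$. □

Let $\Phi$ denote the standard normal distribution function.

**Theorem 5.2** *Fix $a>0$, and let $d\to\infty$ and $n=n_d\to\infty$.*

(i) *If $\limsup n^{2/d}/\sqrt d\le a$, then every sequence of log-concave densities $f_d$ on $\mathbb R^d$ satisfies*
$$\liminf V_n(f_d)\ge2\Phi\Big(\frac1{4a}\Big)-1.$$

(ii) *Suppose that $n^{2/d}/\sqrt d\to a$. For $f_d\propto e^{-|x|}$, $V_n(f_d)$ converges to the bound in* (i)*. For the standard normal density, it converges to $2\Phi(\sqrt2/(4a))-1$. Both limits are attained by nonrandom kernels that are uniform on balls.*

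**Proof.** Suppose that $|X^*|\to1$ in probability and that $r^2\sqrt d$ has a positive finite limit. Then $|U|\to1$ in probability and $rX^*\cdot U=O_P(d^{-3/4})$. Expanding $|X^*+rU|^2$, we obtain
$$\sqrt d\log|X^*+rU|=\sqrt d\log|X^*|+\tfrac12r^2\sqrt d+o_P(1).\tag{5.1}$$

To prove (i), write $\log|X^*|=\Psi(\log G)$ by Lemma 5.2, and rescale $f_d$ so that $\Psi(\log d)=0$. The variable $\xi_d:=\sqrt d\log(G/d)$ is asymptotically standard normal, so $|X^*|\to1$ in probability. Fix $0<b<b_1<1/(4a)$, and apply Lemma 5.1 with
$$r^2=4b_1/\sqrt d,\qquad\log R=\Psi(\log d+b/\sqrt d).$$
Since $\limsup n^{1/d}r<1$, the third probability in that lemma tends to zero. The first is at least $P(\xi_d\le b)\to\Phi(b)$. On the event $\xi_d\ge-b$, the Lipschitz property gives $\sqrt d\log(|X^*|/R)\ge-2b$. By (5.1), the second probability is therefore at most $\Phi(-b)+o(1)$. Letting $b\uparrow1/(4a)$ proves (i).

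For (ii), rescale the two densities to be proportional to $e^{-d|x|}$ and $e^{-d|x|^2/2}$. Each equals its own rearrangement, and $\sqrt d\log|X^*|$ converges in distribution to $N(0,\kappa^2)$, with $\kappa^2=1$ and $\kappa^2=1/2$ respectively. Lemma 5.1 and (5.1), with the same $r$ and with $\log R=b_1/\sqrt d$, give
$$\liminf V_n(f_d)\ge2\Phi\Big(\frac1{4a\kappa}\Big)-1$$
on letting $b_1\uparrow1/(4a)$.

For the reverse inequality, let $\eta:=d^{-1/4}$ and take $K$ uniform on $B_r$, where $r:=(1+2\eta)n^{-1/d}$. By (5.1), $K*f_d$ has mass $o(1)$ outside $B_{1+\eta}$. The Cauchy–Schwarz inequality on this ball gives
$$E\int|\hat f_n-K*f_d|\le\Big(\frac{|B_{1+\eta}|}{n|B_r|}\Big)^{1/2}+o(1)=\Big(\frac{1+\eta}{1+2\eta}\Big)^{d/2}+o(1)\to0.$$

Both $f_d$ and $K*f_d$ are radial and log-concave. Their total variation distance therefore equals that between $\sqrt d(|X^*|-1)$ and $\sqrt d(|X^*+rU|-1)$, and these variables have log-concave densities. By (5.1), they converge in distribution to $N(0,\kappa^2)$ and $N(1/(2a),\kappa^2)$. Log-concave densities that converge in distribution to a density also converge to it in total variation (Cule and Samworth, 2010, Proposition 2). Hence
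$$\operatorname{TV}(K*f_d,f_d)\to2\Phi\Big(\frac1{4a\kappa}\Big)-1.\qquad\square$$

Finally, we ask whether it helps to vary the kernel from one observation to another. We use the slicing and thin-shell theorems of Klartag and Lehec (2025a, 2025b). They provide an absolute constant $C_0$ such that every log-concave density on $\mathbb R^d$ with mean zero and identity covariance satisfies
$$\sup f\le C_0^d,\qquad\operatorname{Var}|X_1|^2\le C_0d.\tag{5.2}$$

**Theorem 5.3** *For every $\eta\in(0,1/2)$ there is $c>0$ such that, for every log-concave density $f$ on $\mathbb R^d$ and every $n\le(cd)^{d/4}$,*
$$E\inf_{K_1,\dots,K_n}\operatorname{TV}\Big(\frac1n\sum_{i=1}^nK_i(\cdot-X_i),\,f\Big)\ge\frac12-\eta,$$
*where the infimum is over probability kernels symmetric about zero.*

**Proof.** By affine invariance we may assume that $f$ has mean zero and identity covariance. Let $M:=(4C_0/\eta)^{1/2}$ and
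$$A:=\big\{x:\big||x|^2-d\big|\le M\sqrt d\big\}.$$
By (5.2), $\int_Af\ge1-\eta/4$. If $x$, $x+z$ and $x-z$ all belong to $A$, the parallelogram law gives $|z|^2\le r^2:=2M\sqrt d$.

Let $S:=A\setminus\bigcup_i(X_i+B_r)$. When $X_i\in A$, at most one of the points $X_i\pm z$ belongs to $S$, so $K_i(\cdot-X_i)$ gives $S$ mass at most $1/2$. Every estimate in the theorem thus gives $S$ mass at most $1/2$ plus the fraction of the sample outside $A$. That fraction has mean at most $\eta/4$. On the other hand, (5.2) gives
$$\int_Sf\ge1-\eta/4-nC_0^d\big(4\pi eM/\sqrt d\big)^{d/2}\ge1-3\eta/4,$$
provided that $4\pi eMC_0^2\sqrt c\le\eta^2/4$. Subtraction completes the proof. □

The number $1/2$ cannot be increased, because the kernels $K_i(z)=[f(X_i+z)+f(X_i-z)]/2$ produce an estimate that is everywhere at least $f/2$. The exponent $d/4$ cannot be increased either, by Theorem 5.2(ii).

## 6 Discussion

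The usual objection to probability kernels concerns their rate of convergence as $n\to\infty$. Theorem 3.1 shows that in high dimensions the cost arises much earlier. A superexponential sample is needed to reach any fixed relative error below one, and no smoothness of $f$ removes this need. Within the constraint, the results support the preference for compact support expressed by Trosset (1991), since every one of our matching upper bounds uses a kernel supported on a ball.

Negative parts of bounded mass do not remove the difficulty. Fix $\epsilon\in(0,1)$ and $A\ge1$, and suppose that a nonrandom kernel has $\int|K|\le A$ and $J_n(K,f)\le\epsilon$. Then
$$\langle f,|K|*f\rangle\ge(1-\sqrt\epsilon)\|f\|^2,\qquad\|K\|^2\le(n\epsilon+4)\|f\|^2.$$
The first inequality implies $\int|K|\ge1-\sqrt\epsilon$. It also shows that Lemma 3.3 applies to $|K|/\int|K|$ with $\ell(\delta)\le\beta+\log A$. Hence
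$$n^{2/d}\ge(1-o(1))\,\frac d{8(\beta+\log A)}\qquad(d\to\infty).$$
This covers, for example, all kernels $2K_0-K_0*K_0$ formed from a probability kernel $K_0$.

Some questions remain open. Theorem 3.1 determines $N_d(\epsilon)$ only within constant factors, and we have not shown that the ratio to the stated expression converges. The bounds in total variation require log-concavity or control of the variance of $\log f(X)$. Finally, all of our estimates give the observations equal weight, and we have not treated methods that reweight them or move them individually before smoothing.
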